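# Uniform-Depth Context-Free Languages Are Learnable from Local Statistics: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only sentences and their labels must discover both the rules of a grammar and where they were applied. Parley, Cagnetta and Wyart (2026) gave an algorithm that does this for random grammars with binary and ternary rules, using covariances between the label and short substrings. Their analysis rests on high-order hypergeometric moments and norms of random matrices. Here we *(i)* give a short proof based on swapping two rules and on counting parses; *(ii)* show that one step of their algorithm needs a correction, determine when the original step works, and prove that the corrected step works for all parameters; and *(iii)* obtain exact recovery of the whole grammar at their sample size, with no logarithmic loss.

## 1. Introduction

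Can a grammar be recovered from simple statistics of its sentences? In the Random Hierarchy Model (RHM) of Cagnetta et al. (2024), all sentences share one tree and the production rules are random. Strings produced by the same hidden symbol have the same correlation with the root. Clustering these correlations therefore reveals the rules one level at a time.

Parley, Cagnetta and Wyart (2026), henceforth PCW, let the tree vary between sentences. A substring may then straddle two constituents, and a parser may find constituents that were never generated. Their main result is that a clustering algorithm still recovers the rules when the vocabulary size $v$ is large, and that the covariances it needs can be estimated from polynomially many samples.

We derive this result from two facts. First, a layer of random rules shrinks covariances by a known factor and otherwise almost preserves them. Second, prescribing the label of a spurious constituent costs a factor of about $1/v$ in probability, whatever the true hidden symbols are.

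### 1.1 Our contribution

(i) We prove the first fact by swapping two entries of a rule table, and the second by deleting constraints one or two at a time. These arguments replace the factorial moments, Stirling-number expansions and operator-norm estimates in Appendix C of PCW. A single decomposition then covers pairs and triples, terminals and nonterminals.

(ii) We keep the model, covariances and thresholds of PCW, with one necessary change. Their ternary step subtracts pair covariances from triple covariances, and their proposition about this step is false for some parameters. We prove it throughout the range where it holds, apart from one borderline case. Subtracting the marginals of the triple covariance instead works for all parameters and at all levels.

(iii) We prove their sample complexity bound, including its dependence on depth. We also show that it suffices for the entire algorithm, run on a single training set.

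### 1.2 Previous works

**Learning hierarchical grammars.** Layerwise reconstruction of tree models goes back to Mossel (2016) and Malach and Shalev-Shwartz (2018). For the fixed-tree RHM, Ren et al. (2026) prove guarantees for layerwise gradient descent, and Korchinski et al. (2026) analyze clustering without labels under balance and separation assumptions. Neither setting requires parsing. The closest work is PCW. Besides the model and algorithm, we take from them the use of nearly orthogonal covariance rows, the conditioning on local topology, and the split into true and spurious indicators.

**Probabilistic tools.** The martingale behind Lemma 6 is due to Maurey (1979). Lemma 8 is a relative of the fact that random hashing preserves inner products (Charikar et al., 2002; Weinberger et al., 2009). The count in Lemma 9 adapts leaf removal for random constraint systems (Mézard et al., 2003). The notation $\prec$ follows Erdős et al. (2013).

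## 2. Varying-tree Random Hierarchy Model

### 2.1 Generative Model

Fix a depth $L\ge2$, positive probabilities $p_2+p_3=1$, and densities $f_2,f_3\in(0,1]$. Let $v\to\infty$ with $m_s=f_sv^{s-1}$ an integer for $s=2,3$.

Each level $k=1,\dots,L$ and arity $s$ has an independent *table*, which is a uniformly random ordering of $[v]^s$. Its first $m_s$ tuples form the rule set $R_s(1)$ of symbol $1$, the next $m_s$ form $R_s(2)$, and so on up to $R_s(v)$. A tuple $t\in R_s(z)$ is *valid* and has *parent* $z(t)=z$. For other tuples, $z(t)=\varnothing$.

A derivation starts from a uniform root $Y=X^{(0)}\in[v]$. Each symbol $z$ of the string $X^{(k-1)}$ independently picks an arity $s$ with probability $p_s$ and is replaced by a uniform element of the level-$k$ set $R_s(z)$. This produces $X^{(k)}$. The sentence is $X^{(L)}$, and its length is $d$. The unlabelled derivation tree is called the *shape*. It is independent of $Y$ and of the tables.

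### 2.2 Local Ambiguity

A level-$L$ *node* is a position in the sentence, labelled by its terminal. For $k<L$, a level-$k$ node is a list of two or three level-$(k+1)$ nodes with consecutive spans. Its span is their union. Its label is the parent of the tuple of their labels, or $\varnothing$ if there is none.

Nodes of the shape are *true*, and their labels are the generated symbols. All other nodes are *spurious*. The Boolean parsing chart has $N^{(k)}_I(a)=1$ if some level-$k$ node with span $I$ has label $a$, and $0$ otherwise. It can be computed from the rules of levels deeper than $k$.

### 2.3 Notation & Learning Task

The learner receives $P$ independent sentence–root pairs. It must recover the rules up to renaming the hidden symbols.

A level-$\ell$ *window* consists of $s$ consecutive intervals $I_1,\dots,I_s$ of the sentence, with lengths in $[2^{L-\ell},3^{L-\ell}]$. For $\ell=1$ they must cover the sentence. Let $\omega_s(d)$ be the reciprocal of the number of windows, or $0$ if there are none. For $t\in[v]^s$, put

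$$
F_t=\omega_s(d)\sum_{\text{windows}}\ \prod_{i=1}^sN^{(\ell)}_{I_i}(t_i),
\qquad
C_s(t)=\operatorname{Cov}(F_t,Y)\in\mathbb R^v. \tag{1}
$$

Inside a covariance, $Y$ stands for its one-hot vector $\mathbf 1_Y$. Let $C_1(z)$ be the covariance with $Y$ of the event that a random symbol of $X^{(\ell-1)}$ equals $z$. That symbol may be chosen uniformly or by a uniform descent from the root.

PCW first state their propositions for covariances of the true string $X^{(\ell)}$. Deleting the deeper levels turns this into the case $\ell=L$ of (1). Our statements therefore cover both true and parsed symbols.

The operators $\mathbb P,\mathbb E,\operatorname{Cov}$ refer to derivations from a fixed grammar, while $\mathsf E$ averages over grammars. "With high probability" means with probability tending to $1$ as $v\to\infty$.

## 3. Learning Algorithm and Sample Complexity

**Algorithm 1.** Fix $\gamma\in(0,1)$. For $\ell=L,\dots,2$, do the following.

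1. *Covariances.* Fill the level-$\ell$ chart using the rules found so far, and compute (1).
2. *InferBinary.* Put $u_{ab}=C_2(ab)$. Keep the pairs with
$$\|u_{ab}\|>\tau_2:=\gamma v^{-1}\Big(\sum_{a',b'}\|u_{a'b'}\|^2\Big)^{1/2}.$$
Cluster their normalized vectors, for instance by joining two when their cosine exceeds $1/2$. Each cluster $z$ gives a set of binary rules and a unit-norm centroid $c_z$.
3. *InferTernary.* Put
$$w_{abc}=C_3(abc)-\frac1v\sum_{c'}C_3(abc')-\frac1v\sum_{a'}C_3(a'bc). \tag{2}$$
Output the rule $z\to abc$ when
$$\langle w_{abc},c_z\rangle>\tau_3:=\gamma v^{-3}\sum_{t\in[v]^3}\max_{z'}\langle w_t,c_{z'}\rangle .$$

Finally, compute (1) for $\ell=1$. Output $z\to t$ when entry $z$ of $C_s(t)$ exceeds half the largest entry of $C_s$.

**Theorem 1 (Recovery of the grammar).** *With exact covariances, Algorithm 1 recovers all the rules with high probability. The same holds with empirical covariances if*
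$$P\ge C\,(p_2^2/2)^{1-L}\,v\,m_3\,m_2^{L-1},$$
*where $C$ depends only on $p_2,f_2,f_3,\gamma$.*

We now state the guarantee for each step. Propositions 2, 3 and 5 and the theorem are proved in Appendix A. Proposition 4 is not needed for the theorem and is proved in Appendix B.

**Binary rules.** A pair covariance is dominated by occurrences of the pair as the two children of a true binary node.

**Proposition 2 (Correctness of InferBinary).** *For $2\le\ell\le L$, with high probability:*

*(i) $\|u_{ab}\|>\tau_2$ if and only if $ab$ is valid;*

*(ii) uniformly over valid pairs, the unit vectors along $u_{ab}$ and $C_1(z(ab))$ differ by $o(1)$;*

*(iii) the cosine between the vectors of two valid pairs is $1-o(1)$ if they have the same parent and $o(1)$ otherwise. Hence clustering recovers the binary rules.*

**Ternary rules.** A triple can also arise from two binary siblings and a neighbour. This contribution is as large as the ternary signal. The subtraction (2) leaves only a part that is almost orthogonal to every centroid.

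**Proposition 3 (Correctness of InferTernary).** *For $2\le\ell\le L$, with high probability, $\langle w_{abc},c_z\rangle>\tau_3$ holds exactly when $z\to abc$ is a rule.*

In place of (2), PCW use
$$w^\circ_{abc}=C_3(abc)-v^{-1}C_2(ab)-v^{-1}C_2(bc).$$
The two formulas would agree if both marginals of $C_3$ equalled $C_2$. They do not: for example, the last pair of a sentence has no right neighbour.

**Proposition 4 (The original subtraction).** *Let $\ell=L$, and use $w^\circ$ in both the test and $\tau_3$. There is a constant $0<\beta_\ell\le2^{1-\ell}p_2f_3/(p_3f_2)$, given in (15), with the following properties.*

*(i) If $2\beta_\ell<1-\gamma f_3$, the conclusion of Proposition 3 holds.*

*(ii) If $2\beta_\ell>1-\gamma f_3$, the test misses a rule with probability bounded away from $0$.*

For example, $\ell=2$, $p_2=p_3$ and $f_3=2f_2$ give $\beta_2=4/7$. The original statement then fails for every $\gamma$.

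**Nonterminal covariances.** Propositions 2 and 3 already include the spurious entries of the chart. Once the deeper rules are known up to renaming, the algorithm computes exactly the covariances (1), up to the same renaming. The iteration thus needs no further estimate.

### 3.1 Sample Complexity

A *path* is a descent from the root, recorded as a list of pairs (arity, child index). It is *binary* if all these arities are $2$. Let $\kappa_s>0$ be the mean of $\omega_s(d)$, given that the shape contains a prescribed binary path of length $\ell-1$ whose endpoint has arity $s$. Exchanging the two subtrees of a binary node preserves both $d$ and the probability of the shape. So $\kappa_s$ does not depend on the path. Define

$$
S_s=\frac{\kappa_sp_s}{vm_s}\Big(\frac{2p_2^2}{m_2}\Big)^{(\ell-1)/2}\asymp v^{-s-(\ell-1)/2},
\qquad
P_{s,\ell}=(p_2^2/2)^{1-\ell}\,v\,m_s\,m_2^{\ell-1}. \tag{3}
$$

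By a *row* we mean $u_{ab}$ or $w_{abc}$ when $\ell\ge2$, and $C_s(t)$ when $\ell=1$. Every row equals $\operatorname{Cov}(F,Y)$ for a statistic $F$ of the sentence. We estimate it by the sample mean of $F\cdot(\mathbf 1_Y-v^{-1}\mathbf 1)$.

**Proposition 5 (Sample complexity of covariance estimation).** *With high probability over the grammar, the rows of valid $s$-tuples have norm at least $(1-o(1))S_s$, and the following hold for a constant $c$ and all $\rho,\delta\in(0,1)$.*

*(i) Let $\ell\ge2$ and $P\ge c\rho^{-2}P_{s,\ell}$. With probability at least $1-1/v$, all rows of arity $s$ are estimated within $\rho S_s$.*

*(ii) Let $\ell=1$ and $P\ge c\rho^{-2}\log(2/\delta)P_{s,1}$. Each row is estimated within $\rho S_s$ with probability at least $1-\delta$.*

*For $\ell=L$, the constant $c$ depends only on $p_2,f_2,f_3$.*

Taking $\rho=1/2$ gives the claim of PCW that the error is smaller than the row.

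## 4. Conclusion

Random rules almost preserve covariances after rescaling, so different hidden symbols give almost orthogonal signals at the root. At leading order, a window carries such a signal only when it contains all the children of a true node. These two observations account for the thresholds, the ternary subtraction and the sample complexity.

## Limitations

As in PCW, the depth and rule densities are fixed while $v$ grows. Their prediction for trained neural networks is a conjecture, and we do not address it. Proposition 4 leaves open the case $2\beta_\ell=1-\gamma f_3$.

## References

- R. Bardenet and O.-A. Maillard. Concentration inequalities for sampling without replacement. *Bernoulli* 21, 1361–1385, 2015.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris, Ser. I* 334, 495–500, 2002.
- D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.
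- F. Cagnetta, L. Petrini, U. M. Tomasini, A. Favero and M. Wyart. How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X* 14, 2024.
- M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- L. Erdős, A. Knowles and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14, 2013.
- D. J. Korchinski, A. Favero and M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734, 2026.
- E. Malach and S. Shalev-Shwartz. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522, 2018.
- B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288, 1979.
- M. Mézard, F. Ricci-Tersenghi and R. Zecchina. Two solutions to diluted $p$-spin models and XORSAT problems. *J. Stat. Phys.* 111, 2003.
- E. Mossel. Deep learning and hierarchal generative models. arXiv:1612.09057, 2016.
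- J. T. Parley, F. Cagnetta and M. Wyart. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065, 2026.
- Y. Ren, Y. Dandi, F. Krzakala and J. D. Lee. Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
- K. Weinberger, A. Dasgupta, J. Langford, A. Smola and J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.

## A. Iterative learning algorithm

**Notation.** Constants may depend on $L,p_s,f_s$. Write $U\prec a$, or $U=O_\prec(a)$, if
$$(\mathsf E|U|^q)^{1/q}\le C_{q,\varepsilon}\,v^\varepsilon a\qquad\text{for all }q\ge1,\ \varepsilon>0,$$
uniformly in the symbols involved. Such bounds can be added and multiplied. Taking $q$ large shows that they survive maxima over polynomially many indices, and that $|U|\le v^\varepsilon a$ holds with high probability.

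For functions on a finite set, $\bar g$, $\operatorname{sd}(g)$ and $\operatorname{cov}(g,g')$ refer to the uniform measure. Conditioning on $X^{(k)}=x$ means starting the derivation from $x$, which makes sense for every string $x$.

There are $O(1)$ shapes, and the shape is independent of $Y$. A covariance with $Y$ is therefore the average of its values given the shape. We fix the shape except when taking this average.

We use three standard inequalities.

- **Burkholder (1973).** Martingale differences satisfy $\|\sum D_i\|_q\le C_q(\sum\|D_i\|_q^2)^{1/2}$ for $q\ge2$.
- **Bernstein** (Bardenet and Maillard, 2015, Proposition 1.4). Draw $m$ values without replacement from a population of variance $\sigma^2$ and range $B$. Their mean deviates from the population mean by $x$ or more with probability at most $2\exp(-mx^2/(2\sigma^2+2Bx/3))$.
- **Talagrand** (in the form of Bousquet, 2002; needed only in A.5). Let $\xi$ be a random Euclidean vector with $\|\xi\|\le2$, and put $\sigma^2=\sup_{\|\theta\|=1}\mathbb E\langle\theta,\xi\rangle^2$. With probability at least $1-e^{-x}$, the mean of $P$ independent copies differs from $\mathbb E\xi$ by at most an absolute constant times
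$$\sqrt{\mathbb E\|\xi\|^2/P}+\sqrt{x\sigma^2/P}+x/P. \tag{4}$$

### A.1 Statistics of random rules

For a given table, put $(K_sg)(z)=m_s^{-1}\sum_{t\in R_s(z)}g(t)$. For fixed $g$, Bernstein's inequality gives
$$K_sg(z)-\bar g\prec\operatorname{sd}(g)\,m_s^{-1/2}+\|g\|_\infty\, m_s^{-1}. \tag{5}$$
In particular, $R_s(z)$ meets a fixed set of at most $v$ tuples in $O_\prec(1)$ elements.

Let $\Lambda\ge1$ be the largest of the following counts, over all levels and symbols:

- **(L1)** the number of tuples in $R_s(z)$ with all but one coordinate prescribed;
- **(L2)** the number of pairs $ab\in R_2(z)$ with $abc\in R_3(z')$, for given $z,z',c$.

Then $\Lambda\prec1$; for (L2), condition first on the binary table. By (L1), for a true node of arity $s$ and any $q<s$,
$$\mathbb P(q\text{ given children have prescribed labels}\mid\text{parent})\le\Lambda v^{s-1-q}/m_s\prec v^{-q}. \tag{6}$$

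**Lemma 6 (Swaps).** *Let $\varphi$ be a function of a uniformly random permutation $\sigma$. Suppose that exchanging $\sigma(i)$ and $\sigma(j)$ changes $\varphi$ by $O_\prec(a_i+a_j)$, uniformly in $i,j$, where the $a_i\ge0$ are deterministic. Then $\varphi-\mathsf E\varphi\prec(\sum a_i^2)^{1/2}$. The same holds for two independent permutations, with the sum taken over both.*

*Proof.* Number the indices so that $a_1\ge a_2\ge\cdots$, and reveal $\sigma(1),\sigma(2),\dots$ in turn. The $i$-th martingale difference is the average over $j\ge i$ of
$$\mathsf E\big[\varphi(\sigma)-\varphi(\sigma\circ(i\,j))\ \big|\ \sigma(1),\dots,\sigma(i)\big].$$
It is therefore $O_\prec(a_i)$, and Burkholder's inequality applies. With two permutations, reveal one after the other. ∎

A table is a bijection between positions and tuples, so the weights $a_i$ may be attached to either. We prove the next two lemmas for fixed functions. Functions of deeper tables are covered by conditioning on those tables and rescaling.

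**Lemma 7 (Decay).** *Let $g$ be a function of $X^{(k)}$ that depends only on tables deeper than $k$. Suppose $\|g\|_\infty\prec b$. Then*
$$\mathbb E[g\mid X^{(k-1)}]=\bar g+O_\prec(bv^{-1/2})\quad(k\ge1),
\qquad
\|\operatorname{Cov}(g,Y)\|\prec b\,v^{-(k+1)/2}\quad(k\ge0).$$

*Proof.* Take $|g|\le1$ and fix $X^{(k-1)}$. Its symbols can select only $O(m_s)$ positions in the table of arity $s$, each with probability $O(1/m_s)$. Lemma 6 applies with weight $1/m_s$ on these positions and $0$ elsewhere. So the conditional mean is within $O_\prec(v^{-1/2})$ of its average over the tables.

That average is $\bar g+O(1/v)$. Indeed, the selected positions are distinct with probability $1-O(1/v)$. The tuples at $O(1)$ distinct positions are within total variation distance $O(v^{-2})$ of independent uniform tuples.

Apply the first claim $k$ times, subtracting the constant each time. This gives $\mathbb E[g\mid Y]=\text{const}+O_\prec(bv^{-k/2})$. Entry $y$ of $\operatorname{Cov}(g,Y)$ is $v^{-1}(\mathbb E[g\mid Y=y]-\mathbb Eg)$, and the second claim follows. ∎

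Call a function $g$ on $[v]^s$ *tame* if $\operatorname{sd}(g)\prec1$ and $\|g\|_\infty\prec\sqrt v$.

**Lemma 8 (One layer preserves covariances).** *Let $g,g'$ be tame and independent of the table. Put $G=\sqrt{m_s}\,K_s(g-\bar g)$, and define $G'$ likewise. Then*
$$\|G\|_\infty\prec1,\qquad \bar G\prec v^{-1/2},\qquad \operatorname{cov}(G,G')=\operatorname{cov}(g,g')+O_\prec(v^{-1/2}).$$

*Proof.* We may assume $\bar g=\bar g'=0$. The first bound is (5). Let $Q=v^{-1}\sum_zG(z)G'(z)$. The mean and variance formulas for sampling without replacement give
$$\mathsf E\bar G=0,\qquad \mathsf EQ=\frac{v^s-m_s}{v^s-1}\operatorname{cov}(g,g')=(1+O(1/v))\operatorname{cov}(g,g').$$
Swapping tuples $t,t'$ alters at most two values of $G$, each by at most $(|g(t)|+|g(t')|)/\sqrt{m_s}$. The same holds for $G'$. The swapped table is also uniform, so the first bound applies to it as well. Hence $\bar G$ and $Q$ change by $O_\prec(a_t+a_{t'})$, where
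$$a_t=\frac{|g(t)|+|g'(t)|}{v\sqrt{m_s}},\qquad \sum_ta_t^2\prec\frac{v^s}{v^2m_s}\asymp\frac1v .$$
Lemma 6 finishes the proof. ∎

The function $g(t)=\sqrt v\,\mathbb 1\{t_i=c\}$ is tame. So, for either arity,
$$\psi(z):=v\,\mathbb P(\text{child }i\text{ is }c\mid\text{parent }z)-1
\quad\text{satisfies}\quad
\|\psi\|_\infty\prec1,\quad\bar\psi\prec v^{-1/2}. \tag{7}$$

**Iterating along a path.** Let $\pi$ be a path of length $k-1$. Let $g$ be a tame function of the children of its endpoint, depending only on tables deeper than $k$. Write $s_1,\dots,s_k$ for the arities met, including that of the endpoint. Put
$$V_\pi(g)=(vm_2^k)^{1/2}\operatorname{Cov}(g,Y).$$

Apply Lemma 8 at levels $k,k-1,\dots,1$. Each output is a tame function of one coordinate of the next tuple up. The final output $G_0$ satisfies
$$V_\pi(g)=\Big(\frac{m_2^k}{m_{s_1}\cdots m_{s_k}}\Big)^{1/2}\frac{G_0-\bar G_0}{\sqrt v}.$$
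Thus $\|V_\pi(g)\|\prec1$, and $\|V_\pi(g)\|\prec v^{-1/2}$ if some $s_i=3$.

Now take two such pairs $(\pi,g)$ and $(\pi',g')$ with all arities equal to $2$. At each step, functions of the same coordinate keep their covariance, while functions of different coordinates have covariance zero. Therefore
$$\langle V_\pi(g),V_{\pi'}(g')\rangle=\mathbb 1\{\pi=\pi'\}\operatorname{cov}(g,g')+O_\prec(v^{-1/2}). \tag{8}$$

### A.2 True and spurious nonterminals

Suppose the shape has $T$ nodes at level $k$. Since a tuple has at most one parent, the sentence given $X^{(k)}=x$ is uniform among the strings whose true level-$k$ nodes have labels $x$. The number of these strings is a product of factors $m_s$, and is of order $v^{d-T}$.

If $X^{(k)}$ is uniform, as it is in the model for $k=0$, each sentence thus has probability $O(v^{-d})$. In a uniformly random sentence, a node has a given label in $[v]$ with probability at most $1/v$, and nodes with disjoint spans are independent. Hence, for every grammar, starting from a uniform $X^{(k)}$,
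$$\mathbb P(n\text{ given nodes with disjoint spans have prescribed labels in }[v])=O(v^{-n}). \tag{9}$$

For spurious nodes, almost the same bound holds from every starting string.

**Lemma 9 (Spurious labels).** *Given any value of $X^{(k)}$, the probability that $q$ given spurious level-$k$ nodes with disjoint spans have prescribed labels in $[v]$ is $O_\prec(v^{-q})$.*

*Proof.* Call a set of nodes of one level *thin* if it splits into two families, each with pairwise disjoint spans. The children of a thin set form a thin set. Each child belongs to at most two nodes of the original set.

Prescribe labels for a thin set of $n$ nodes, and take any $n'$ nodes that include all their children. We claim that at most $\Lambda^nv^{n'-n}$ assignments of symbols to these $n'$ nodes produce the prescribed labels. This is clear for $n=0$. For $n>0$ we use induction, with two cases.

- *Some child belongs to exactly one node.* Delete that child and that node. By (L1), each solution of the smaller problem extends in at most $\Lambda$ ways.
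- *Every child belongs to two nodes.* Then all the children are children of the first family, so their spans are disjoint. The leftmost child $x_1$ comes first in both of its nodes. These are distinct lists of consecutive children, so they must be $(x_1,x_2)$ and $(x_1,x_2,x_3)$. No other node contains $x_1$ or $x_2$. Delete both nodes together with $x_1,x_2$. By (L2), each solution of the smaller problem extends in at most $\Lambda$ ways.

Both deletions preserve $n'-n$, which proves the claim.

It follows that, in a uniformly random sentence, a thin set of $n$ nodes has prescribed labels with probability at most $\Lambda^{O(1)}v^{-n}$. At level $L$ this is clear. To move up one level, sum the bound $\Lambda^{O(1)}v^{-n'}$ for the $n'$ children over the assignments just counted.

The $T$ true nodes and the $q$ spurious nodes form a thin set. Divide the resulting bound $\Lambda^{O(1)}v^{-T-q}$ by the probability, of order $v^{-T}$, that the true nodes carry the given value of $X^{(k)}$. ∎

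From now on, fix $\ell$. Write $X_j$ for the symbol at the $j$-th true node of level $\ell-1$.

**Lemma 10 (Decomposition).** *For each shape and window,*
$$\mathbb E\Big[\prod_{i=1}^s N^{(\ell)}_{I_i}(t_i)\ \Big|\ X^{(\ell-1)}\Big]=M_t+O_\prec(v^{-s}),$$
*where $M_t$ is as follows.*

*(A) If the intervals are the spans of all the children of a true node $j$, then $M_t=m_s^{-1}\mathbb 1\{X_j=z(t)\}$.*

*(B) If $t=abc$ and $I_1,I_2$ are the spans of the children of a true binary node $j$, then*
$$M_t=m_2^{-1}\mathbb 1\{X_j=z(ab)\}\,h_c,\qquad h_c:=\mathbb E[N^{(\ell)}_{I_3}(c)\mid X^{(\ell-1)}]\prec1/v.$$
*The mirror formula holds when $I_2,I_3$ are these spans.*

*(C) Otherwise, $M_t=0$.*

*Proof.* Write $N_I(a)=N_I^{\rm true}(a)+N_I^{\rm spur}(a)$, where the first term indicates a true node with span $I$ and label $a$. The second term is nonnegative and at most the number of spurious nodes with that span and label.

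Expand the product, and consider a term with $q$ spurious factors. Given $X^{(\ell)}$, its true factors are determined, and its spurious factors contribute $O_\prec(v^{-q})$ by Lemma 9. Suppose its true factors do not include all the children of any node. Distinct parents expand independently, so by (6) these factors contribute $O_\prec(v^{-(s-q)})$. The term is then $O_\prec(v^{-s})$.

The remaining terms occur only in cases (A) and (B). In (A) they give $M_t$ directly. In (B) they sum to $N^{\rm true}_{I_1}(a)N^{\rm true}_{I_2}(b)N_{I_3}(c)$. The conditional mean factorizes because $I_3$ lies outside the subtree of $j$. Finally, $h_c\prec1/v$ by (6) and Lemma 9. ∎

Call a vector *negligible* if its norm is $O_\prec(v^{-1/2}S_s)$. By Lemma 7, a term has negligible covariance with $Y$ if its conditional mean is

- $O_\prec(v^{-s})$ given $X^{(\ell-1)}$, or
- $O_\prec(v^{-s-1/2})$ given $X^{(\ell-2)}$.

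In particular, the remainders in Lemma 10 contribute negligible vectors.

### A.3 Binary rules inference and the last step

For a path $\pi$ of length $\ell-1$, with endpoint symbol $X_\pi$, put
$$e_{\pi,z}=v\,m_2^{(\ell-1)/2}\operatorname{Cov}(\mathbb 1\{X_\pi=z\},Y),
\qquad
r_z=2^{-(\ell-1)/2}\sum_{\pi\text{ binary}}e_{\pi,z},
\qquad r_\varnothing=0 .$$
The vector $e_{\pi,z}$ is the same in all shapes containing $\pi$. For $\ell=1$ it equals $\mathbf 1_z-v^{-1}\mathbf 1$. For $\ell\ge2$ it equals $V_{\pi^-}(\sqrt v\,\mathbb 1\{t_i=z\})$, where $\pi^-$ omits the last step of $\pi$ and $i$ is the child index of that step.

By (8), the vectors $e_{\pi,z}$ of binary paths are orthonormal up to errors $O_\prec(v^{-1/2})$ in their inner products. Those of other paths have norm $O_\prec(v^{-1/2})$. In particular,
$$\langle r_z,r_{z'}\rangle=\mathbb 1\{z=z'\}+O_\prec(v^{-1/2}). \tag{10}$$

Sum case (A) of Lemma 10 over windows and average over shapes. Each binary path contributes
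$$p_2^{\ell-1}p_s\kappa_s\,m_s^{-1}\operatorname{Cov}(\mathbb 1\{X_\pi=z(t)\},Y),$$
and the other paths contribute negligible vectors. By (3),
$$\text{the contribution of case (A) to }C_s(t)\text{ is }S_s\,r_{z(t)}+\text{negligible}. \tag{11}$$

*Proof of Proposition 2.* Case (B) does not occur for pairs, so
$$u_{ab}=S_2\,r_{z(ab)}+\text{negligible}.$$
With high probability, all $f_2v^2$ valid pairs thus have $\|u_{ab}\|=(1+o(1))S_2$, and all other pairs have $\|u_{ab}\|=o(S_2)$. Hence $\tau_2=(\gamma\sqrt{f_2}+o(1))S_2$, which gives (i). Equation (10) gives (iii).

The row $C_1(z)$ is a weighted sum of the vectors $\operatorname{Cov}(\mathbb 1\{X_\pi=z\},Y)$, with weights independent of $v$. Exchanging subtrees shows that all binary paths have the same positive weight. So $C_1(z)$ is a positive multiple of a vector within $O_\prec(v^{-1/2})$ of $r_z$, which gives (ii). ∎

The proof also shows that $\|c_z-r_z\|\le v^{-1/3}$ for all $z$, with high probability.

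*The last step.* For $\ell=1$, case (B) cannot occur, because the children of the root cover the sentence. By (11), entry $z$ of $C_s(t)$ is $S_s(\mathbb 1\{z=z(t)\}+O_\prec(v^{-1/2}))$. The last step is therefore correct with high probability.

### A.4 Ternary rules inference

Let $\ell\ge2$. We show that
$$\|w_{abc}\|\prec S_3,\qquad
\langle w_{abc},r_z\rangle=S_3\big(\mathbb 1\{z=z(abc)\}+O_\prec(v^{-1/2})\big). \tag{12}$$

**The subtraction.** Apply the linear operation (2) to Lemma 10. The remainders stay $O_\prec(v^{-3})$. By (L1), averaging $\mathbb 1\{X_j=z(t)\}$ over one coordinate of $t$ gives at most $\Lambda/v$. So, up to $O_\prec(v^{-3})$, the term (A) is unchanged and the term (B) becomes
$$m_2^{-1}\mathbb 1\{X_j=z(ab)\}\Big(h_c-\frac1v\sum_{c'}h_{c'}\Big). \tag{13}$$
By (10) and (11), case (A) gives the main term of (12). It remains to treat (13); its mirror image is handled identically.

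**A spurious neighbour cancels.** Let $\theta=1$ if $I_3$ is the span of a true level-$\ell$ node, and $\theta=0$ otherwise. Such a node is the first child of $j+1$. With $\psi$ as in (7), we claim that
$$h_c-\frac1v\sum_{c'}h_{c'}=\frac\theta v\,\psi(X_{j+1})+O_\prec(v^{-3/2}). \tag{14}$$

The true part of $h_c$ gives exactly the first term. A spurious part exists only for $\ell<L$. By Lemmas 9 and 7, it is within $O_\prec(v^{-3/2})$ of $n_c-\theta/v$, where $n_c$ is the probability that $N_{I_3}(c)=1$ when $X^{(\ell)}$ is uniform.

To compare the $n_c$, condition on the tables deeper than $\ell+1$ and on the two sets of valid tuples at level $\ell+1$. This fixes the law of the sentence, since a uniform parent emits a uniform valid tuple. The valid tuples remain in uniformly random order, and $n_c$ depends on this order only through $R_2(c)$ and $R_3(c)$.

Replacing $t$ by $t'$ in $R_s(c)$ affects $N_{I_3}(c)$ only if the children of a node with span $I_3$ carry $t$ or $t'$. By (9), this has probability $O(v^{-s})$. Lemma 6 now shows that $n_c$ is within
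$$O_\prec\big((m_2v^{-4}+m_3v^{-6})^{1/2}\big)=O_\prec(v^{-3/2})$$
of its conditional mean. By symmetry that mean does not depend on $c$, which proves (14).

**A true neighbour is almost orthogonal to the signal.** Insert (14) into (13). By (6), $\mathbb P(X_j=z(ab)\mid X^{(\ell-2)})\prec1/v$. The error in (14) thus contributes $O_\prec(v^{-7/2})$ to the conditional mean given $X^{(\ell-2)}$, and its covariance is negligible.

Suppose $j$ and $j+1$ are not siblings. They are then independent given $X^{(\ell-2)}$, and $\mathbb E[\psi(X_{j+1})\mid X^{(\ell-2)}]\prec v^{-1/2}$ by (7) and Lemma 7. So the term containing $\psi$ also has conditional mean $O_\prec(v^{-7/2})$, and its covariance is negligible.

Otherwise $j$ and $j+1$ are children $i$ and $i+1$ of the endpoint of a path $\pi$. The covariance of the term is then $O(S_3)\,V_\pi(g)$, for the tame function
$$g(t)=\sqrt v\,\mathbb 1\{t_i=z(ab)\}\cdot\psi(t_{i+1}).$$
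The two factors of $g$ involve different coordinates. Each has standard deviation $O_\prec(1)$ and mean $O_\prec(v^{-1/2})$. In the covariance of $g$ with a tame function of one coordinate, at least one factor is replaced by its mean. That covariance is therefore $O_\prec(v^{-1/2})$. By (8) and the norm bounds preceding it, $\|V_\pi(g)\|\prec1$ and $\langle V_\pi(g),r_z\rangle\prec v^{-1/2}$. This proves (12).

*Proof of Proposition 3.* With high probability, $\|w_{abc}\|\le v^{1/6}S_3$ and $\|c_z-r_z\|\le v^{-1/3}$ for all symbols. By (12), uniformly,
$$\langle w_{abc},c_z\rangle=S_3\big(\mathbb 1\{z=z(abc)\}+o(1)\big).$$
There are $f_3v^3$ valid triples, so $\tau_3=(\gamma f_3+o(1))S_3$. Since $0<\gamma f_3<1$, the test is correct. ∎

Induction from $\ell=L$ down to the last step now proves Theorem 1 for exact covariances.

### A.5 Estimation from samples

*Proof of Proposition 5.* The lower bounds on the row norms follow from (10)–(12). For a row $\operatorname{Cov}(F,Y)$, put $\xi=F\mathbf 1_Y$. The estimation error is an orthogonal projection of the error in the sample mean of $\xi$, so (4) bounds it.

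The statistic $F$ is either some $F_t\in[0,1]$, or $F_t$ minus two averages of such statistics. Hence $|F|\le2$, and (9) gives
$$\mathbb E\|\xi\|^2=\mathbb EF^2\le9\max_t\mathbb EF_t^2=O(v^{-s}).$$
From (3),
$$S_s^2P_{s,\ell}=4^{\ell-1}\kappa_s^2p_s^2f_s^{-1}v^{-s},
\qquad
S_sP_{s,\ell}\asymp v^{(\ell-1)/2}.$$

For (ii), take $x=\log(2/\delta)$ in (4) and use $\sigma^2\le\mathbb EF^2$.

For (i), Lemma 10 and (6) give $\mathbb E[F_t\mid Y]\prec v^{-s}$. Therefore
$$\sigma^2=\max_y\mathbb E[F^2\mathbb 1\{Y=y\}]\prec v^{-s-1}.$$
Take $x=4\log v$. The last two terms of (4) are $o(\rho S_s)$. The first is a small enough multiple of $\rho S_s$ once $c$ exceeds an absolute constant times $\mathbb EF^2/(S_s^2P_{s,\ell})$, and this ratio is bounded. A union bound over at most $v^3$ rows proves (i).

*The constant for $\ell=L$.* We must bound this ratio independently of $L$, for large $v$. Let $f=\min(f_2,f_3)$. Given the shape, any $n\le3$ consecutive symbols of $X^{(k)}$ take prescribed values with probability at most $(1+o(1))f^{1-n}v^{-n}$.

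To see this, induct on $k$, applying the bound to the $n'$ parents of these symbols and summing over their values. A parent with one prescribed child contributes a factor $1+o(1)$, by (7). A parent of arity $s'$ with $q\ge2$ prescribed children contributes at most $v^{s'-q}/m_{s'}\le(fv)^{1-q}$. The product of these factors is at most $(1+o(1))(fv)^{n'-n}$, as required.

By (9), two distinct windows both read $t$ with probability $O(v^{-s-1})$. Since $\omega_s=1/(d-s+1)$, we obtain
$$\mathbb EF_t^2\le(f^{-2}+o(1))\,\mathbb E[\omega_s]\,v^{-s}.$$
Making the endpoint of the path ternary adds one terminal, so $\kappa_3=\kappa_2\ge3^{-L}$. Deleting the third child of every ternary node on the leftmost branch can only shorten the sentence, so $\mathbb E\omega_2\le\kappa_2$. Also $\omega_3\le2\omega_2$. The ratio is thus at most $C(p_2,f_2,f_3)/(4^{L-1}\kappa_2)\le3C(p_2,f_2,f_3)$. ∎

*Proof of Theorem 1 for empirical covariances.* First compute all empirical rows using the true charts. For $(s,\ell)\ne(3,L)$, the ratio $P/P_{s,\ell}$ is at least of order $v$. Apply Proposition 5 to these rows with $\rho=v^{-1/3}$ and $\delta=v^{-4}$. With high probability, all binary steps and the last step remain correct, and the centroids stay within $O(v^{-1/3})$ of the $r_z$.

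For $(s,\ell)=(3,L)$, take $\rho=\frac13\min(\gamma f_3,1-\gamma)$ and $C=c\rho^{-2}$. At every level, the ternary scores and $\tau_3$ then move by at most $(\rho+o(1))S_3$. This changes no decision.

By induction on the levels, the charts built by the algorithm are the true ones up to renaming. The algorithm therefore computes exactly these empirical rows, and recovers every rule. ∎

## B. Comparison with the original subtraction

*Proof of Proposition 4.* For $\ell=L$, the marginal $\sum_{c'}C_3(abc')$ is a pair covariance in which the last window is omitted and the others have weight $1/(d-2)$. The derivation of (11) applies with two changes. The rightmost of the $2^{\ell-1}$ binary paths drops out. Also, $\kappa_2$ is replaced by the mean $\kappa'$ of $1/(d-2)$ under the same conditioning. Hence
$$\Big\langle\sum_{c'}C_3(abc')-C_2(ab),\,c_z\Big\rangle
=S_2\Big((1-2^{1-\ell})\frac{\kappa'}{\kappa_2}-1\Big)\mathbb 1\{z=z(ab)\}+o(S_2).$$
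The other marginal is symmetric. Since $\kappa_3=\kappa_2$, we have $S_2/(vS_3)=p_2f_3/(p_3f_2)$. Combining this with (12), with high probability and uniformly in the symbols,
$$\frac{\langle w^\circ_{abc},c_z\rangle}{S_3}
=\mathbb 1\{z=z(abc)\}-\beta_\ell\big(\mathbb 1\{z=z(ab)\}+\mathbb 1\{z=z(bc)\}\big)+o(1),$$
where
$$\beta_\ell=\frac{p_2f_3}{p_3f_2}\Big(1-(1-2^{1-\ell})\frac{\kappa'}{\kappa_2}\Big). \tag{15}$$

The upper bound on $\beta_\ell$ follows from $\kappa'\ge\kappa_2$. Positivity follows from $(1-2^{1-\ell})/(d-2)<1/(d-1)$, which holds because $d\ge2^\ell\ge4$. For $\ell=2$ we have $\kappa_2=p_2/3+p_3/4$ and $\kappa'=p_2/2+p_3/3$. This gives
$$\beta_2=\frac{p_2f_3}{p_3f_2(4p_2+3p_3)}.$$

By (L1), at most $2\Lambda vm_2=o(v^3)$ valid triples share their parent with $ab$ or $bc$. The largest score of any invalid triple is $o(S_3)$. So $\tau_3=(\gamma f_3+o(1))S_3$ still holds, and no false rule is accepted. Every true rule scores at least $(1-2\beta_\ell-o(1))S_3$, which proves (i).

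For (ii), let $U$ count the triples of distinct symbols with $ab,bc\in R_2(1)$ and $abc\in R_3(1)$. Such a rule scores $(1-2\beta_\ell+o(1))S_3$ and is rejected.

For fixed $n$, any $n$ distinct tuples all lie in $R_s(1)$ with probability $(1+o(1))(f_s/v)^n$. Thus $\mathsf EU\to f_2^2f_3$. Two different triples of distinct symbols share at most one adjacent pair, and only $O(v^4)$ pairs of triples share one. Therefore
$$\mathsf EU^2=\mathsf EU+O(v^6\cdot v^{-6})+O(v^4\cdot v^{-5})=O(1).$$
The event $U>0$ has probability at least $(\mathsf EU)^2/\mathsf EU^2$, which is bounded away from $0$. ∎

The error bound of Proposition 5 also holds for $w^\circ$, by the same proof. The formula for the scores gives $\|w^\circ_{abc}\|\ge(1-2\beta_\ell-o(1))S_3$ for valid triples. The original sample complexity statement therefore holds as well throughout range (i).

**Spurious contributions.** PCW also state that spurious candidates are negligible in the covariances before subtraction. Lemma 10 proves this for pairs, and for all triple terms outside case (B).

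It fails in case (B). Take $\ell=L-1\ge2$, and let $I_3$ consist of the first two terminals of a true ternary node. A fraction $f_2+o(1)$ of the valid triples begin with a valid pair, so the proof of (14) gives $h_c=(f_2+o(1))/v$. For valid $ab$ and a binary path, this term has covariance of order $S_3$. The spurious terms of other shapes add only nonnegative multiples of the vectors $e_{\pi,z}$, up to negligible errors, so they cannot cancel it. The subtraction (2) removes it, as (14) shows.
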